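\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\x{\mathbf{x}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\bphi{\boldsymbol{\phi}}
\def\bpsi{\boldsymbol{\psi}}
\def\fa{\mathfrak{a}}
\def\fb{\mathfrak{b}}
\DeclareMathOperator{\rank}{rank}

\title{Quadratic rank conditions for exactness of semidefinite relaxations in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stopping criteria for the Moment-SOS hierarchy. For constraints of degree at most $2v$, Lasserre proved that the relaxation of order $n$ is exact when an optimal moment matrix has rank at most $n-v+1$. We extend his result on the truncated $\K$-moment problem to ranks that are \emph{quadratic} in $n$. For $m\geq2$ fixed constraints the new bound is asymptotic to $2mn^2/(m+2)^2$, and for the ball it is $n+\lfloor n^2/4\rfloor$, in any dimension. Below this bound, a pseudo-moment sequence has a generalized quadrature with a node in the feasible set. Consequently the relaxation is exact as soon as the objective has zero pseudo-variance, a scalar condition that every optimal measure satisfies. This criterion also applies when the minimizers form a curve. For linear and convex quadratic constraints, rank at most $2n-1$ suffices with no variance condition. We show that the order $n^2$ and the bound $2n-1$ are optimal, and that for general constraints $n-v+1$ cannot be increased if only the rank is tested.
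\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f,g_1,\ldots,g_m\in\R[\x]$, with $m\geq1$, define the polynomial optimization problem (POP)
\begin{equation}\label{pop}
\P:\quad f^*=\inf\{f(\x):\x\in\K\},\qquad \K:=\{\x\in\R^d: g_j(\x)\geq0,\ j=1,\ldots,m\}.
\end{equation}
Put $g_0:=1$, $d_j:=\lceil\deg(g_j)/2\rceil$ and $v:=\max\{1,d_1,\ldots,d_m\}$. At order $n\geq v$, the Moment-SOS hierarchy \cite{Las01} computes the lower bound
\begin{equation}\label{Qn}
\Q_n:\quad\rho_n=\inf_{\bphi}\{\phi(f):\ \phi(1)=1,\ \M_{n-d_j}(g_j\,\bphi)\succeq0,\ j=0,\ldots,m\}\ \leq\ f^*.
\end{equation}
Here $\bphi=(\phi_\alpha)_{|\alpha|\leq2n}$ is a sequence of pseudo-moments and $\phi$ is its Riesz functional (see \S\ref{sec:notation}). The relaxation is \emph{exact} if $\rho_n=f^*$. Since $f^*$ is unknown, one needs a test for exactness that can be read from an optimal solution $\bphi$.

\paragraph{On rank conditions.}
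The standard test is flatness. Curto and Fialkow \cite{CF} proved that if $\bphi$ is feasible for $\Q_n$ and
\begin{equation}\label{flat}
\rank\M_n(\bphi)=\rank\M_{n-v}(\bphi),
\end{equation}
then $\bphi$ has a representing measure with $\rank\M_n(\bphi)$ atoms, all in $\K$. Applied to truncations of $\bphi$, this test generically detects finite convergence \cite{Nie,BM}. It fails at optimal solutions of maximal rank when there are infinitely many minimizers. L\'opez Quijorna \cite{LQ} replaced flatness by the commutativity of truncated multiplication operators. This gives an atomic measure whose support lies in $\K$ if the $g_j$ are affine, and must be checked otherwise.

Two known conditions use only the rank of $\M_n(\bphi)$. Let $\bphi^{\hat n}$ denote the restriction of $\bphi$ to degree $2n-1$. By a theorem of Blekherman \cite{Blek}, if $n\geq3$ and $\rank\M_n(\bphi)\leq3n-3$, then $\bphi^{\hat n}$ has a representing measure on $\R^d$, but its support may leave $\K$. Lasserre \cite{Las25} proved that under the stronger condition
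\begin{equation}\label{lass}
\rank\M_n(\bphi)\leq n-v+1
\end{equation}
there is such a measure on $\K$. Hence $\Q_n$ is exact if $\bphi$ is optimal and $\deg(f)\leq2n-1$. He also raised the question whether $n-v+1$ could be replaced by $3n-3$. To our knowledge, \eqref{lass} is the best condition of this type for constrained problems.

\paragraph{Contribution.}
We show that \eqref{lass} is the first of a family of conditions, the last of which is quadratic in $n$. Let $D:=\sum_{j=1}^m\lfloor\deg(g_j)/2\rfloor$. Call an integer $\theta$ \emph{admissible} (at order $n$) if
\begin{equation}\label{adm}
\theta=1\qquad\text{or}\qquad 2\leq\theta\leq2+\frac{2(n-v-D)}{\max\{4,m+2\}},
\end{equation}
and put
\begin{equation}\label{R}
R_n(\theta):=\theta\,(n-v+3-\theta)-1,\qquad n_\theta:=\min\{n,\ n-v+3-\theta\}.
\end{equation}
Thus $R_n(1)=n-v+1$ and $R_n(2)=2(n-v)+1$. For $m\geq2$ fixed constraints, the largest admissible $\theta$ gives
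\[R_n(\theta)=\frac{2m}{(m+2)^2}\,n^2+O(n).\]
For a single quadratic constraint it gives $R_n(\theta)=n+\lfloor n^2/4\rfloor$.

We begin with the truncated $\K$-moment problem.

\begin{theorem}\label{intro1}
Let $n\geq v$ and let $\bphi$ satisfy the constraints of $\Q_n$.

(i) If $\theta$ is admissible and $\rank\M_n(\bphi)\leq R_n(\theta)$, then there is a point of $\K$ at which all polynomials of degree at most $n_\theta$ in the kernel of $\M_n(\bphi)$ vanish.

(ii) If every $g_j$ is concave of degree at most $2$ and $\rank\M_n(\bphi)\leq2n-1$, then $\bphi^{\hat n}$ has an atomic representing measure on $\K$.
\end{theorem}

The point in (i) is a node of a generalized quadrature formula for $\bphi^{\hat n}$. The full statement, Theorem \ref{th1}, also bounds the number of nodes outside $\K$. For $\theta=1$ that bound is zero, and the quadrature is a representing measure on $\K$, as in \cite{Las25}. For the hierarchy we obtain the following criteria.

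\begin{theorem}\label{intro2}
Let $n\geq v$ and let $\bphi$ be an optimal solution of $\Q_n$. Then $\rho_n=f^*$ in each of the following cases.

(i) For some admissible $\theta$ with $\deg(f)\leq n_\theta$, one has $\rank\M_n(\bphi)\leq R_n(\theta)$ and
\begin{equation}\label{var}
\phi(f^2)=\phi(f)^2.
\end{equation}

(ii) Every $g_j$ is concave of degree at most $2$, $\deg(f)\leq2n-1$, and $\rank\M_n(\bphi)\leq2n-1$.
\end{theorem}

Part (ii) covers nonconvex objectives on balls, boxes, polyhedra and intersections of ellipsoids.

\begin{remark}
Condition \eqref{var} is not assumed in \cite{Las25}, but it is implicit there. If $2\deg(f)\leq2n-1$, an optimal $\bphi$ satisfying \eqref{flat} or \eqref{lass} is represented up to degree $2n-1$ by a measure on the minimizers, so it satisfies \eqref{var}. The condition also holds at all high orders whenever $f-f^*$ has a weighted SOS certificate (Corollary \ref{cor}). Some additional test is unavoidable: we prove in \S\ref{sec:sharp} that rank $n-v+2$ alone does not imply exactness, which answers the question of \cite{Las25} negatively. There we also prove that the order $n^2$ in (i) and the bound $2n-1$ in (ii) are optimal.
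\end{remark}

The proofs do not use Blekherman's theorem, but they borrow several other ideas. Counting real points by signatures goes back to Hermite. Sign counts of this kind were used by Blekherman, Gouveia and Pfeiffer \cite{BGP} to bound the degrees of SOS multipliers on finite sets, and Blekherman, Smith and Velasco \cite{BSV} obtained such bounds on curves. The use of Macaulay's and Gotzmann's theorems to attach a scheme to a linear functional is classical in apolarity theory \cite{IK}. The passage from commuting truncated operators to quadratures is taken from \cite{Put,LQ}.

\section{Notation, definitions and preliminary results}\label{sec:notation}

We write $\R[\x]_u$ for the polynomials of degree at most $u$ in $\x=(x_1,\ldots,x_d)$, and $H_u$ for the forms of degree $u$. For a homogeneous ideal $\fa$ we put $\fa_u:=\fa\cap H_u$ and $h_\fa(u):=\dim H_u/\fa_u$.

\medskip\noindent
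{\bf Moment and localizing matrices.}
The Riesz functional of $\bphi$ is the linear map $\phi:\R[\x]_{2n}\to\R$ with $\phi(\x^\alpha)=\phi_\alpha$. The localizing matrix $\M_u(g\,\bphi)$ is the matrix of the quadratic form $p\mapsto\phi(gp^2)$ on $\R[\x]_u$, and $g=1$ gives the moment matrix $\M_u(\bphi)$. We call $\bphi$ \emph{feasible} if it satisfies the constraints of \eqref{Qn}. For such $\bphi$ and $0\leq u\leq n$, let
\[N_u:=\{p\in\R[\x]_u:\phi(p^2)=0\},\qquad r_u:=\rank\M_u(\bphi),\qquad h_u:=r_u-r_{u-1},\]
with $r_{-1}:=0$. By the Cauchy--Schwarz inequality, $\phi(pw)=0$ for $p\in N_n$ and $w\in\R[\x]_n$, and $N_u$ is the kernel of $\M_u(\bphi)$. Since $\phi((x_ip)^2)=\phi(p\cdot x_i^2p)$, we have
\begin{equation}\label{ideal}
\R[\x]_1\cdot N_u\subset N_{u+1}\qquad(u\leq n-2).
\end{equation}

\medskip\noindent
{\bf Generalized quadratures.}
A \emph{quadrature} for $\bphi^{\hat n}$ consists of a finite-dimensional quotient algebra $B$ of $\R[\x]$ and a linear functional $\lambda:B\to\R$ such that the bilinear form $(a,b)\mapsto\lambda(ab)$ is nondegenerate and
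\[\lambda(p)=\phi(p)\qquad\text{for all }p\in\R[\x]_{2n-1}.\]
We denote by $B_u$ the image of $\R[\x]_u$ in $B$. The algebra $B$ is a product of local algebras $B_\xi$ indexed by its maximal ideals $\xi$, which we call \emph{nodes}. A node is a point of $\R^d$ or a pair of conjugate nonreal points. In the second case it counts as lying outside $\K$. The \emph{multiplicity} of $\xi$ is $\dim_\R B_\xi$. A node is an \emph{atom} if $B_\xi=\R$ and $\lambda(1_\xi)>0$, where $1_\xi$ is the unit of $B_\xi$. If all nodes are atoms, then $\sum_\xi\lambda(1_\xi)\,\delta_\xi$ is a representing measure for $\bphi^{\hat n}$.

\medskip\noindent
{\bf Hilbert functions.}
We use the following classical facts.

\begin{theorem}[Macaulay, Gotzmann]\label{MG}
Let $\fa\subset\R[\x]$ be a proper homogeneous ideal.

(i) If $h_\fa(u)\leq u$, then $h_\fa(u+1)\leq h_\fa(u)$.

(ii) Suppose that $\fa$ is generated by $\fa_t$ and that $h_\fa(t)=h_\fa(t+1)=e$ with $1\leq e\leq t$. Let $\fb$ be the saturation of $\fa$. Then $\fa_u=\fb_u$ and $h_\fa(u)=e$ for all $u\geq t$, and $h_\fb(u)\geq\min\{u+1,e\}$ for all $u\geq0$. Some linear form is a nonzerodivisor modulo $\fb$. The syzygies of a basis of $\fa_t$ are generated by linear syzygies.
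\end{theorem}

Part (i) is a case of Macaulay's bound \cite[\S4.2]{BH}. In (ii), the equality $h_\fa(u)=e$ is Gotzmann's persistence theorem \cite{Got}, \cite[\S4.3]{BH}. It shows that $\fb$ is the saturated ideal of a projective scheme of length $e$. Such an ideal is $e$-regular, admits a linear nonzerodivisor, and satisfies $\min\{u+1,e\}\leq h_\fb(u)\leq e$. Hence $\fa$ is the truncation of $\fb$ in degree $t\geq e$, and this truncation has a linear resolution \cite{EG}.

For $u\leq n-1$, let $I_u\subset H_u$ be the space of degree-$u$ components of elements of $N_u$. Then $\dim H_u/I_u=h_u$. By \eqref{ideal}, the spaces $I_u$ for $u\leq n-1$, together with $H_u$ for $u\geq n$, form a homogeneous ideal. Theorem \ref{MG}(i) therefore gives:

\begin{cor}\label{mac}
Let $\bphi$ be feasible. If $u\leq n-1$ and $h_u\leq u$, then $h_u\geq h_{u+1}\geq\cdots\geq h_{n-1}$. In particular, $h_u\geq\min\{u+1,h_t\}$ whenever $u\leq t\leq n-1$.
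\end{cor}

\section{Main result}\label{sec:main}

Recall the definitions \eqref{adm} and \eqref{R}. The next statement contains Theorem \ref{intro1}.

\begin{theorem}\label{th1}
Let $n\geq v$, let $\bphi$ be feasible, and let $s:=\rank\M_n(\bphi)$.

(i) If $\theta$ is admissible and $s\leq R_n(\theta)$, then $\bphi^{\hat n}$ has a quadrature such that:
\begin{itemize}
\item[(a)] at most $\binom{\theta-1}{2}$ nodes are not atoms;
\item[(b)] the nodes outside $\K$ have total multiplicity at most $(m+1)\binom{\theta-1}{2}+(\theta-1)D$;
\item[(c)] at least one node lies in $\K$;
\item[(d)] every $p\in\R[\x]_{n_\theta}$ with $\phi(p^2)=0$ vanishes at all nodes.
\end{itemize}

(ii) If every $g_j$ is concave of degree at most $2$ and $s\leq2n-1$, then $\bphi^{\hat n}$ has a representing measure with at most $s$ atoms, all in $\K$.
\end{theorem}

\subsection*{Brief sketch of the proof}
The complete proof is in Appendix \ref{app1}. Unless $\bphi$ is flat, the rank bound forces the increments $h_u$ either to drop to at most $1$, or to repeat a value $e<\theta$. In the first case the truncated multiplication operators commute, and we get a positive quadrature. In the second case the low-degree part of the kernel defines a curve of degree $e$. Cutting this curve with an orthogonal polynomial of degree $n$, as in Gaussian quadrature, gives an algebra $B$ in which $B_{n-1}$ has codimension at most $\binom e2$. In both cases each form $b\mapsto\lambda(g_jb^2)$ is nonnegative on a subspace of small codimension, so it has few negative squares. Every node outside $\K$ contributes negative squares to one of these forms, and for admissible $\theta$ there are too few of them to account for all of $B$.

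\begin{remark}
Equality constraints need not be counted in $m$, $v$ or $D$ when (c) is applied. If the relaxation enforces $\phi(w^2)=0$ for an equation $w=0$ of degree at most $n_\theta$, then all nodes satisfy this equation by (d). When there are no inequalities, take $m=1$ and $g_1=1$.
\end{remark}

We now turn to optimization and state Theorem \ref{intro2} in full.

\begin{theorem}\label{th2}
Let $n\geq v$, let $\bphi$ be an optimal solution of $\Q_n$, and let $s:=\rank\M_n(\bphi)$.

(i) Suppose that $\theta$ is admissible, $\deg(f)\leq n_\theta$, $s\leq R_n(\theta)$ and $\phi(f^2)=\phi(f)^2$. Then $\rho_n=f^*$, the infimum $f^*$ is attained, and every node in $\K$ of the quadrature of Theorem \ref{th1}(i) is a global minimizer.

(ii) Suppose that every $g_j$ is concave of degree at most $2$, $\deg(f)\leq2n-1$ and $s\leq2n-1$. Then $\rho_n=f^*$, and $\bphi^{\hat n}$ is represented by a measure on at most $s$ global minimizers.
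\end{theorem}

The proof is in Appendix \ref{app2}.

\begin{remark}
When \eqref{var} fails, the rank condition can still give an upper bound. Suppose that $\gamma\in\R$ satisfies $\M_{n-\lceil\deg(f)/2\rceil}((\gamma-f)\,\bphi)\succeq0$. Append $\gamma-f$ to the constraints and update $m$, $v$ and $D$. If $s\leq R_n(\theta)$ for an admissible $\theta$, then Theorem \ref{th1}(i)(c) gives $\rho_n\leq f^*\leq\gamma$.
\end{remark}

\begin{example}
Minimize $f=(4x^4+4y^4-1)^2$ subject to $1-x^2-y^2\geq0$. Normalized arc length on the quartic $\{f=0\}$ gives an optimal solution with $r_u=4u-2$ for $2\leq u\leq n$. No truncation is flat, and the rank exceeds $3n-3$. Theorem \ref{th2}(i) applies with $\theta=5$ for all $n\geq14$.
\end{example}

This example is an instance of a general fact, also proved in Appendix \ref{app2}. Let $\mathcal Q(g)$ be the set of sums $\sum_{j=0}^m\sigma_jg_j$ with all $\sigma_j$ SOS. It is closed under multiplication when, for instance, $\K$ is given by one inequality and any number of equations, each written as two inequalities.

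\begin{cor}\label{cor}
Suppose that $f^*$ is attained and $f-f^*\in\mathcal Q(g)$.

(i) For all large $n$, every optimal solution of $\Q_n$ satisfies \eqref{var}.

(ii) Suppose also that $\mathcal Q(g)$ is closed under multiplication and that the set of global minimizers has dimension at most one. Then for all large $n$, the restriction to degree $2n$ of every optimal solution of $\Q_{n+1}$ satisfies the hypotheses of Theorem \ref{th2}(i).
\end{cor}

\section{Sharpness of the rank conditions}\label{sec:sharp}

\begin{theorem}\label{sharp}
Let $n\geq2$. In each of the following cases there is a POP with $\K$ compact and nonempty, $\deg(f)\leq2n-1$ and $\rho_n<f^*$, for which $\Q_n$ has an optimal solution $\bphi$ as described.
\begin{itemize}
\item[(i)] The value $v\in\{1,\ldots,n\}$ is prescribed, and $\rank\M_n(\bphi)\leq n-v+2$. For $v=1$ one can take $m=3$ and $f$ quadratic.
\item[(ii)] $n\geq3$, the constraints are affine, and $\rank\M_n(\bphi)\leq2n$.
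\item[(iii)] All data have degree at most $2$, $m=4$, condition \eqref{var} holds, and $\rank\M_n(\bphi)=\binom{n+2}{2}$.
\item[(iv)] All data have degree at most $2$, $D=n$, condition \eqref{var} holds, and $\rank\M_n(\bphi)=n+1$.
\end{itemize}
\end{theorem}

By (i), condition \eqref{var} cannot be dropped from Theorem \ref{th2}(i). By (ii) and (iii), the bound $2n-1$ and the order $n^2$ are optimal. For $v=1$, an admissible $\theta\geq2$ exists exactly when $D\leq n-1$, and by (iv) this range cannot be enlarged.

\begin{proof}
(i) First let $v=1$. Take $d=1$, $f=x^2$ and
\begin{equation}\label{uni}
g_1=(x+2)(x-1),\qquad g_2=(x+1)(x-2),\qquad g_3=T-x^2\quad(T>4).
\end{equation}
Then $\K=\{x:4\leq x^2\leq T\}$ and $f^*=4$. Set $\phi_0=1$, $\phi_2=3$ and all odd moments to zero, so that $\M_1(\bphi)\succ0$ and $\phi(g_1)=\phi(g_2)=1$. In $\M_i(\bphi)$, $\M_{i-1}(g_1\bphi)$ and $\M_{i-1}(g_2\bphi)$, the moment $\phi_{2i}$ occurs only in the last diagonal entry, with coefficient $1$. Choosing $\phi_4,\ldots,\phi_{2n}$ and then $T$ successively large, we obtain a strictly feasible point of $\Q_n$. Hence $\rho_n\leq3$. The constraint $g_3$ makes the feasible set of $\Q_n$ compact, so there is an optimal solution. Its moment matrix has size $n+1$.

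Now let $v\geq2$ and $k:=n-v$, and take the single constraint $g=1-x^{2v}$. Choose
\[\xi_0<-1<\xi_1<\cdots<\xi_{k+1}<1,\qquad\pi:=\prod_{i=0}^{k+1}(x-\xi_i).\]
Let $p$ be monic of degree $k$, with one root in each interval $(\xi_i,\xi_{i+1})$, $1\leq i\leq k$. All the numbers $1/(\pi'(\xi_i)g(\xi_i)p(\xi_i))$ are positive. Let $\bphi$ be the moment sequence of the probability measure on the $\xi_i$ with weights proportional to them. Then $\rank\M_n(\bphi)=k+2$.

For $w\in\R[x]_k$ we have $\sum_iw(\xi_i)/\pi'(\xi_i)=0$, that is, $\phi(gpw)=0$. Writing $w=cp+w_0$ with $c\in\R$ and $w_0(\xi_0)=0$, we get $\phi(gw^2)=\phi(gw_0^2)\geq0$. So $\bphi$ is feasible. Put
\[f:=(1+x^2)^{v-2}\pi^2+gp^2.\]
The terms of degree $2n$ cancel. This expression shows that $\rho_n\geq0$, and $\phi(f)=0$, so $\bphi$ is optimal. On $\K=[-1,1]$ the two summands are nonnegative and have no common zero. Thus $f^*>0$.

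(ii) Consider example \eqref{uni} at order $n':=2n-1$, with value $\rho\leq3$ and optimal solution $\bpsi$. By strict feasibility, the dual program attains the value $\rho$. So $x^2-\rho=\sum_{j=0}^3\sigma_jg_j$ with $\sigma_j$ SOS and $\deg(\sigma_jg_j)\leq2n'$. The matrix $\M_{n'}(\bpsi)$ is positive definite, since otherwise Theorem \ref{th1}(i) with $\theta=1$ would give $\rho\geq4$. As $\psi(\sigma_0)=0$, we get $\sigma_0=0$. Also, by Gaussian quadrature, $\bpsi$ has a representing measure with $n'+1=2n$ real atoms. Let $\bphi$ be the moment sequence of the image of this measure under $x\mapsto(x,x^2)$.

Let $\K\subset\R^2$ be the triangle defined by $G_1=y+x-2$, $G_2=y-x-2$ and $G_3=T-y$, so that $G_j(x,x^2)=g_j(x)$. The substitution $y=x^2$ maps $\R[x,y]_{n-1}$ onto $\R[x]_{n'-1}$. Hence $\bphi$ is feasible for $\Q_n$, and $\sigma_j=S_j(x,x^2)$ for some SOS $S_j$ of degree at most $2n-2$. Put
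\[f:=(y-x^2)^2+\sum_{j=1}^3S_jG_j.\]
Then $\rho_n\geq0$ and $\phi(f)=\psi(x^2-\rho)=0$, so $\bphi$ is optimal. At points of $\K$ off the parabola $y=x^2$ we have $f>0$. At points of $\K$ on the parabola, $f=x^2-\rho\geq1$. Thus $f^*>0$.

(iii) We adapt the example of Jacobi and Prestel \cite{JP}. Minimize $z^2$ subject to
\[x-1\geq0,\qquad y-1\geq0,\qquad z-xy\geq0,\qquad T-x^2-y^2-z^2\geq0,\]
where $T\geq3$. Then $f^*=1$. Let all moments involving $z$ vanish, and set
\[\phi_{(a,b)}=\phi(x^ay^b):=(-1)^{ab}\,\tau^{a^2+b^2},\qquad\tau>1.\]
For $\gamma\in\{0,1\}^2$, consider the matrix with entries $(-1)^{\gamma_1\gamma_2}\phi_{\alpha+\beta+\gamma}$, where $\alpha,\beta\in\N^2$. Divide row and column $\alpha$ by $\tau^{\|2\alpha+\gamma\|^2/2}$. The diagonal entries become $1$ and the others become $\pm\tau^{-\|\alpha-\beta\|^2}$. Moreover, $|\phi_{\alpha+\beta}|\leq\tau^{-1}|\phi_{\alpha+\beta+\gamma}|$ for $\gamma\neq0$.

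So for large $\tau$, the moment matrix and the first three localizing matrices are positive definite on polynomials in $x,y$, and their other rows vanish. The same then holds for the last localizing matrix if $T$ is large. Thus $\bphi$ is feasible and has rank $\binom{n+2}2$. Since $\phi(z^2)=\phi(z^4)=0$, it is optimal and satisfies \eqref{var}.

(iv) Put $a_1:=0$. For $j=1,\ldots,n$ in turn, define
\[g_j:=(x-a_j)(x-j-\varepsilon_j),\qquad a_{j+1}:=j+\varepsilon_j/2,\]
where $\varepsilon_j\in(0,1)$ is so small that $w\mapsto\sum_{i=1}^ng_j(i)w(i)^2$ is positive definite on $\R[x]_{n-2}$. This is possible because for $\varepsilon_j=0$ we would have $g_j(j)=0$ and $g_j(i)>0$ at the other $n-1$ points. Minimize $z^2$ subject to $g_1,\ldots,g_n\geq0$, $x\geq1$, $x\leq n+z$ and $z\leq1$. The intervals $\{g_j<0\}$ cover $[1,n+\varepsilon_n)$, so $f^*=\varepsilon_n^2>0$.

Take the moments of the uniform probability measure on the points $(x,z)=(i,0)$, $1\leq i\leq n$, and increase $\phi(x^{2n})$ by a large amount. The localizing matrices of the affine constraints do not change. Those of the $g_j$ become positive semidefinite, and the moment matrix gets rank $n+1$. Again $\phi(z^2)=\phi(z^4)=0$.
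\end{proof}

\section{Conclusion}

If only the rank of the moment matrix is tested, the optimal threshold for exactness is $n-v+1$ for general constraints, and $2n-1$ for linear and convex quadratic constraints ($n\geq3$). If one also tests the pseudo-variance of the objective, the optimal threshold has order $n^2$. We have not determined the leading constant. For a fixed number $m\geq4$ of constraints of degree at most $2$, our results place it between $2m/(m+2)^2$ and $1/2$.

\appendix

\section{Proof of Theorem \ref{th1}}\label{app1}

Throughout, $\bphi$ is feasible and $k:=n-v\leq n-1$. The first lemma describes the increments $h_u$, the next two construct quadratures, and the last one locates their nodes.

\begin{lemma}\label{dich}
Let $\theta$ be an integer with $1\leq\theta\leq2+k/2$, and suppose that $r_k<r_n\leq R_n(\theta)$. Then $k\geq1$ and one of the following holds.
\begin{itemize}
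\item[(A)] $\min\{1,\theta-1\}\geq h_k\geq\cdots\geq h_{n-1}$.
\item[(B)] There are integers $e,t$ with $2\leq e\leq\min\{t,\theta-1\}$ and $k+2-\theta\leq t\leq k-1$, such that $h_t=h_{t+1}=e$ and $r_k\geq R_n(e)$.
\end{itemize}
\end{lemma}

\begin{proof}
For every integer $e$ with $1\leq e\leq2+k/2$,
\begin{equation}\label{sum}
R_n(e)=\sum_{u=0}^k\min\{u+1,\ e,\ k+2-u\}.
\end{equation}
Indeed, for $1\leq i\leq e$, exactly $k+4-2i$ integers $u\in[0,k+1]$ satisfy $\min\{u+1,k+2-u\}\geq i$. These counts add up to $e(k+3-e)$, and $u=k+1$ contributes $1$.

Since $\sum_{u\leq k}h_u=r_k<R_n(\theta)$, some $u_0\leq k$ satisfies
\[h_{u_0}\leq\min\{u_0,\ \theta-1,\ k+1-u_0\}.\]
As $h_0=1$, we have $k\geq u_0\geq1$. By Corollary \ref{mac}, $h_u$ is nonincreasing on $[u_0,n-1]$. If $h_k\leq1$, then (A) holds.

Suppose that $h_k\geq2$. Since $h_{u_0}\leq k+1-u_0$, the sequence is not strictly decreasing on $[u_0,k]$. Let $t$ be the largest index in $[u_0,k-1]$ with $h_t=h_{t+1}$, and let $e$ be this value. Then $2\leq e\leq\min\{t,\theta-1\}$. The sequence decreases strictly on $[t+1,k]$, so $h_u\geq k+2-u$ there. In particular $e\geq k+1-t$, which gives $t\geq k+2-\theta$. For $u\leq t$, Corollary \ref{mac} gives $h_u\geq\min\{u+1,e\}$. Hence $r_k\geq R_n(e)$ by \eqref{sum}.
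\end{proof}

\begin{lemma}\label{comm}
If $n\geq2$ and $h_{n-1}\leq1$, then $\bphi^{\hat n}$ has a quadrature $(B,\lambda)$ such that $B=B_{n-1}$, $\dim B_u=r_u$ for $u\leq n-1$, and $N_n$ maps to zero in $B$.
\end{lemma}

\begin{proof}
Give $W:=\R[\x]_{n-1}/N_{n-1}$ the inner product $\langle[a],[b]\rangle:=\phi(ab)$. The formula $\langle X_i[a],[b]\rangle:=\phi(x_iab)$ defines symmetric operators $X_1,\ldots,X_d$ on $W$. For $a\in\R[\x]_{n-2}$ we have $X_j[a]=[x_ja]$, and so $\langle X_iX_j[a],[b]\rangle=\phi(x_ix_jab)$. Therefore $X_iX_j-X_jX_i$ vanishes on a subspace of codimension $h_{n-1}\leq1$. A skew-symmetric operator has even rank, so this commutator is zero.

By induction on the degree, $a(X)[1]=[a]$ for $a\in\R[\x]_{n-1}$. Let
\[B:=\R[\x]/\{p:p(X)=0\},\qquad\lambda(p):=\langle p(X)[1],[1]\rangle.\]
Since $[1]$ is a cyclic vector, $p\mapsto p(X)[1]$ is a linear isomorphism $B\to W$. It carries the form $\lambda(ab)$ to the inner product. This proves nondegeneracy and the claims on $B_u$. Every nonconstant monomial of degree at most $2n-1$ has the form $x_iab$ with $a,b\in\R[\x]_{n-1}$, and $\lambda(x_iab)=\langle X_i[a],[b]\rangle=\phi(x_iab)$. So $(B,\lambda)$ is a quadrature. Finally, if $p\in N_n$, then $\lambda(pb)=\phi(pb)=0$ for all $b\in\R[\x]_{n-1}$, so $p=0$ in $B$.
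\end{proof}

\begin{lemma}\label{curve}
Suppose that $h_t=h_{t+1}=e$ with $2\leq e\leq t\leq n-2$. Then $\bphi^{\hat n}$ has a quadrature $(B,\lambda)$ such that $N_{t+1}$ maps to zero in $B$ and
\[\dim B/B_{n-1}\leq\binom e2,\qquad\dim B_u/B_{u-1}\leq e\quad(u\geq t).\]
\end{lemma}

\begin{proof}
Let $\fa$ be the ideal generated by $I_t$. We have $\fa_{t+1}\subset I_{t+1}$ by \eqref{ideal}, and $h_\fa(t+1)\leq e$ by Theorem \ref{MG}(i). Hence $\fa_{t+1}=I_{t+1}$, and Theorem \ref{MG}(ii) applies. Let $\fb$ be the saturation of $\fa$, and let $\ell$ be a linear form that is a nonzerodivisor modulo $\fb$.

\medskip\noindent
{\bf Step 1: the curve.}
Let $J$ be the ideal generated by $N_t$. For $u\geq t$, let $J_u$ be the span of $\R[\x]_{u-t}\cdot N_t$. Choose polynomials $p_i\in N_t$ whose degree-$t$ components $\bar p_i$ form a basis of $I_t$. The space $N_t$ is spanned by the $p_i$ and $N_{t-1}$, and $H_1N_{t-1}\subset N_t$. Therefore
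\begin{equation}\label{Ju}
J_{u+1}=J_u+\sum_iH_{u+1-t}\,p_i\qquad(u\geq t).
\end{equation}
In particular, for every $u\geq t$, the degree-$u$ components of the elements of $J_u$ form the space $\fa_u$. We claim that
\begin{equation}\label{nofall}
J\cap\R[\x]_u=J_u\qquad(u\geq t).
\end{equation}
It suffices to show that $J_{u+1}\cap\R[\x]_u\subset J_u$ for all $u\geq t$. By \eqref{Ju}, we need only consider a sum $\sum_ib_ip_i$ of degree at most $u$, with $b_i\in H_{u+1-t}$. Then $\sum_ib_i\bar p_i=0$, so $(b_i)$ is a combination of linear syzygies with coefficients in $H_{u-t}$. For a linear syzygy $(l_i)$, \eqref{ideal} gives
\[\sum_il_ip_i\in N_{t+1}\cap\R[\x]_t=N_t.\]
Thus $\sum_ib_ip_i\in J_u$, which proves \eqref{nofall}.

Since $I_{t+1}=\fa_{t+1}$, every element of $N_{t+1}$ differs from an element of $\sum_iH_1p_i\subset N_{t+1}$ by an element of $N_t$. Hence $N_{t+1}\subset J$. Also,
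\begin{equation}\label{kill}
\phi(J_{2n-1})=0.
\end{equation}
Indeed, a monomial of degree at most $2n-1-t$ is a product $ww'$ with $\deg w\leq n-1-t$ and $\deg w'\leq n$, and $wN_t\subset N_{n-1}$ by \eqref{ideal}.

\medskip\noindent
{\bf Step 2: an orthogonal polynomial.}
The functional $w\mapsto\phi(\ell^nw)$ on $\R[\x]_{n-1}$ vanishes on $N_{n-1}$. It is therefore of the form $w\mapsto\phi(q_0w)$ with $q_0\in\R[\x]_{n-1}$. Then $q:=\ell^n-q_0$ satisfies $\phi(qw)=0$ for all $w\in\R[\x]_{n-1}$.

We claim that $\phi$ vanishes on $(J+(q))\cap\R[\x]_{2n-1}$. Write an element of this space as $F=F_0+qw$, with $F_0\in J$ and $w$ of least possible degree. Suppose that $u:=\deg w\geq n$, and let $\bar w$ be the leading form of $w$. By \eqref{nofall}, $F_0\in J_{n+u}$. Since $\deg F<n+u$, the degree-$(n+u)$ component of $F_0$ is $-\ell^n\bar w$. Hence $\ell^n\bar w\in\fb$, and so $\bar w\in\fb_u=\fa_u$. Subtracting a suitable element of $J_u$ from $w$ now lowers its degree, a contradiction. Thus $w\in\R[\x]_{n-1}$. Then $F_0\in J_{2n-1}$ by \eqref{nofall}, and $\phi(F)=0$ by \eqref{kill}.

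\medskip\noindent
{\bf Step 3: dimensions.}
Let $C:=\R[\x]/(J+(q))$, and let $C_u$ be the image of $\R[\x]_u$. For $u\geq t$, the space $C_u/C_{u-1}$ is a quotient of $H_u/\fb_u$, so its dimension is at most $e$. For $i\geq0$, the space $C_{n+i}/C_{n+i-1}$ is a quotient of $H_{n+i}/(\fb_{n+i}+\ell^nH_i)$. As $\ell$ is a nonzerodivisor modulo $\fb$, the latter space has dimension
\[e-h_\fb(i)\leq\max\{e-1-i,\,0\}.\]
Summing over $i$ gives $\dim C/C_{n-1}\leq\binom e2$.

By Step 2, $\phi$ induces a linear functional on $C_{2n-1}$. Extend it to a linear functional $\lambda$ on $C$. Let $B$ be the quotient of $C$ by the ideal $\{a\in C:\lambda(aC)=0\}$. Then $(B,\lambda)$ is a quadrature, and the dimension bounds pass to the quotient.
\end{proof}

\begin{lemma}\label{sign}
Let $k\geq1$, and let $(B,\lambda)$ be a quadrature for $\bphi^{\hat n}$ with $\dim B_u/B_{u-1}\leq e$ for $k\leq u\leq n-1$. Put $\nu:=\dim B/B_{n-1}$. Then at most $\nu$ nodes are not atoms. The nodes outside $\K$ have total multiplicity at most $(m+1)\nu+eD$, and the nodes in $\K$ have total multiplicity at least $r_{n-1}-m\nu-eD$.
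\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ so small that every $g_j+\varepsilon$ is a unit of $B$ and is negative at each real node where $g_j$ is negative. For $0\leq j\leq m$, the quadratic form
\[E_j(b):=\lambda((g_j+\varepsilon)\,b^2)\]
is nondegenerate on $B$, and the factors $B_\xi$ are mutually orthogonal for it. Let $\nu_j(\xi)$ be its number of negative squares on $B_\xi$.

Put $c_j:=\lfloor\deg(g_j)/2\rfloor\leq v$. If $\deg p\leq n-1-c_j$, then $\deg(g_jp^2)\leq2n-1$ and $\deg p\leq n-d_j$. So $E_j(p)=\phi(g_jp^2)+\varepsilon\phi(p^2)\geq0$. Thus $E_j$ is nonnegative on $B_{n-1-c_j}$, which has codimension at most $\nu+ec_j$. Therefore
\begin{equation}\label{neg}
\sum_\xi\nu_j(\xi)\leq\nu+ec_j\qquad(0\leq j\leq m).
\end{equation}

Let $\xi$ be a node outside $\K$. In the local Artinian algebra $B_\xi$, a unit whose residue is a square is itself a square. If $\xi$ is nonreal, then $-1$ is a square in $B_\xi$, so each $E_j$ is equivalent to $-E_j$ there. Hence $\nu_0(\xi)=\nu_1(\xi)=\frac12\dim B_\xi$. If $\xi$ is real and $g_j(\xi)<0$, then $-(g_j+\varepsilon)$ is a square in $B_\xi$, so $E_j$ is equivalent to $-E_0$ there. Hence $\nu_0(\xi)+\nu_j(\xi)=\dim B_\xi$. In both cases
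\[\dim B_\xi\leq\sum_{j=0}^m\nu_j(\xi).\]
Summing over the nodes outside $\K$ and using \eqref{neg} gives the bound $(m+1)\nu+eD$.

The form $\phi(ab)$ on $\R[\x]_{n-1}$ factors through $B_{n-1}$, so $\dim B\geq r_{n-1}+\nu$. Subtracting gives the bound for the nodes in $\K$.

Finally, suppose that $\nu_0(\xi)=0$. Then $\xi$ is real and $E_0$ is positive definite on $B_\xi$. So $B_\xi$ has no nonzero element of square zero. It follows that $B_\xi=\R$ and that $\xi$ is an atom. By \eqref{neg} with $j=0$, at most $\nu$ nodes are not atoms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
If $r_k=r_n$, then \eqref{flat} holds, and $\bphi$ has a representing measure with $s$ atoms in $\K$. This measure satisfies all the assertions. So assume that $r_k<r_n$.

(i) An admissible $\theta$ satisfies $\theta\leq2+k/2$, so Lemma \ref{dich} applies. In particular $k\geq1$ and $n\geq2$.

\medskip\noindent
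{\bf Case (A).} Take the quadrature of Lemma \ref{comm}, which satisfies (d). Lemma \ref{sign} applies with $\nu=0$ and $e=h_k\leq\min\{1,\theta-1\}$, and gives (a) and (b). The nodes in $\K$ have total multiplicity at least $r_{n-1}-eD$. This is positive if $e=0$. If $e=1$, then $\theta\geq2$, so $D\leq k$ by \eqref{adm}, while $r_{n-1}\geq r_k\geq k+1$ by Corollary \ref{mac}. This proves (c).

\medskip\noindent
{\bf Case (B).} Since $t\leq k-1\leq n-2$, we can take the quadrature of Lemma \ref{curve}. It satisfies (d) because $n_\theta\leq k+3-\theta\leq t+1$. Lemma \ref{sign} applies with $\nu\leq\binom e2$ and $e\leq\theta-1$, and gives (a) and (b). By \eqref{adm},
\[(m+2)(e-1)\leq(m+2)(\theta-2)\leq2(k-D).\]
Since $r_{n-1}\geq r_k\geq R_n(e)$, the nodes in $\K$ have total multiplicity at least
\[R_n(e)-m\binom e2-eD=e\Bigl(k+2-D-\frac{(m+2)(e-1)}2\Bigr)-1\geq2e-1>0.\]
This proves (c).

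\medskip
(ii) Here $v=1$ and $R_n(2)=2n-1$. Lemma \ref{dich} applies with $\theta=2$, whatever the value of $D$, and case (B) is impossible. By Lemmas \ref{comm} and \ref{sign}, $\bphi^{\hat n}$ has a representing measure $\mu$ with $r_{n-1}\leq s$ atoms. Let $\xi$ be one of them. Since $B=B_{n-1}$, some $a\in\R[\x]_{n-1}$ equals $1$ at $\xi$ and $0$ at the other atoms.

Let $L_j(\x):=g_j(\xi)+\nabla g_j(\xi)\cdot(\x-\xi)$. By concavity, $L_j-g_j$ is a sum of squares of affine polynomials. As $\deg(L_ja^2)\leq2n-1$,
\[g_j(\xi)\,\mu(\{\xi\})=\phi(L_ja^2)=\phi(g_ja^2)+\phi((L_j-g_j)a^2)\geq0.\]
Hence $\xi\in\K$.
\end{proof}

\section{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}\label{app2}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Since $\phi(f)=\rho_n$, condition \eqref{var} says that $\phi((f-\rho_n)^2)=0$. By Theorem \ref{th1}(i)(d), $f=\rho_n$ at all nodes, and by (c) some node lies in $\K$. Any such node $\xi$ satisfies $f^*\leq f(\xi)=\rho_n\leq f^*$.

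(ii) Let $\mu$ be the probability measure on $\K$ given by Theorem \ref{th1}(ii). Then $\int(f-f^*)\,d\mu=\rho_n-f^*\leq0$, and the integrand is nonnegative. So $\rho_n=f^*$ and $f=f^*$ at every atom.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Write $f-f^*=\sum_{j,i}g_jp_{ji}^2$ with $\deg p_{ji}\leq n_0-d_j$, for some $n_0\geq v$. For $n\geq n_0$ we have $\rho_n=f^*$, and an optimal $\bphi$ satisfies $\phi(g_jp_{ji}^2)=0$ for all $j,i$. So $p_{ji}$ lies in the kernel of $\M_{n-d_j}(g_j\bphi)$, and therefore
\begin{equation}\label{fw}
\phi((f-f^*)\,w)=0\qquad\text{for all }w\in\R[\x]_{n-n_0}.
\end{equation}
For $n\geq n_0+\deg(f)$, the choice $w=f-f^*$ gives \eqref{var}.

(ii) Let $\mathfrak c$ be the vanishing ideal of the set of global minimizers. A semialgebraic set and its Zariski closure have the same dimension \cite[\S2.8]{BCR}. Hence $\mathfrak c\cap\R[\x]_n$ has codimension $O(n)$ in $\R[\x]_n$.

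Fix a Gr\"obner basis of $\mathfrak c$ for a degree-compatible order, and let $b$ be one of its elements. The set $\mathcal Q(g)$ is a preordering, and $b$ vanishes on $\K\cap\{f=f^*\}$. So the Positivstellensatz \cite[\S4.4]{BCR} gives
\[-b^{2a}=\sigma+(f-f^*)\,w\]
with $a\geq1$, $\sigma\in\mathcal Q(g)$ and $w\in\R[\x]$. After multiplying by an even power of $b$, we may assume that $a$ is a power of $2$.

Let $n$ be large and let $\bphi$ be optimal for $\Q_{n+1}$. Then $\phi(\sigma)\geq0$, so $\phi(b^{2a})=0$ by \eqref{fw}. Repeated use of the Cauchy--Schwarz inequality gives $\phi(b^2)=0$. By \eqref{ideal} at order $n+1$ and the Gr\"obner basis property, $\mathfrak c\cap\R[\x]_n\subset N_n$. Thus $\rank\M_n(\bphi)=O(n)$, uniformly in $\bphi$. The restriction of $\bphi$ to degree $2n$ is optimal for $\Q_n$ and satisfies \eqref{var}. For the largest admissible $\theta$, the number $R_n(\theta)$ grows quadratically and $n_\theta\to\infty$. So the remaining hypotheses of Theorem \ref{th2}(i) hold for large $n$.
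\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} L. Baldi and B. Mourrain, Exact moment representation in polynomial optimization, arXiv:2012.14652.

\bibitem{Blek} G. Blekherman, Positive Gorenstein ideals, \emph{Proc. Amer. Math. Soc.} 143 (2015), 69--86.

\bibitem{BGP} G. Blekherman, J. Gouveia and J. Pfeiffer, Sums of squares on the hypercube, \emph{Math. Z.} 284 (2016), 41--54.

\bibitem{BSV} G. Blekherman, G. G. Smith and M. Velasco, Sharp degree bounds for sum-of-squares certificates on projective curves, \emph{J. Math. Pures Appl.} 129 (2019), 61--86.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BH} W. Bruns and J. Herzog, \emph{Cohen--Macaulay Rings}, revised edition, Cambridge University Press, 1998.

\bibitem{CF} R. E. Curto and L. A. Fialkow, Truncated $K$-moment problems in several variables, \emph{J. Operator Theory} 54 (2005), 189--226.

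\bibitem{EG} D. Eisenbud and S. Goto, Linear free resolutions and minimal multiplicity, \emph{J. Algebra} 88 (1984), 89--133.

\bibitem{Got} G. Gotzmann, Eine Bedingung f\"ur die Flachheit und das Hilbertpolynom eines graduierten Ringes, \emph{Math. Z.} 158 (1978), 61--70.

\bibitem{IK} A. Iarrobino and V. Kanev, \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}, Lecture Notes in Math. 1721, Springer, 1999.

\bibitem{JP} T. Jacobi and A. Prestel, Distinguished representations of strictly positive polynomials, \emph{J. Reine Angew. Math.} 532 (2001), 223--235.

\bibitem{Las01} J. B. Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{Las25} J. B. Lasserre, Rank conditions for exactness of semidefinite relaxations in polynomial optimization, arXiv:2501.06052.

\bibitem{LQ} M. L\'opez Quijorna, Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction, arXiv:1704.02034.

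\bibitem{Nie} J. Nie, Certifying convergence of Lasserre's hierarchy via flat truncation, \emph{Math. Program.} 142 (2013), 485--510.

\bibitem{Put} M. Putinar, A dilation theory approach to cubature formulas, \emph{Expo. Math.} 15 (1997), 183--192.

\end{thebibliography}
\end{document}
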